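# Gradient Descent on Logistic Regression with Random Non-Separable Data: The Global Step Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

On non-separable logistic regression, the minimizer is locally stable under gradient descent (GD) for every step size $\gamma/\lambda$ with $\gamma<2$, where $\lambda$ is the largest Hessian eigenvalue at the solution. Stable cycles can coexist with it, but the known examples use datasets designed for the purpose. We show that such cycles also occur on random data, and we determine where they begin. The $n$ features are uniform on the unit sphere in dimension $d\ge n\,\mathrm{polylog}(n)$, and each carries the opposite label with weight $\varepsilon\ge n^{-1/4}$, as in label smoothing. With high probability, the threshold for global convergence is $\gamma=\min\{1,\sqrt{\varepsilon d/n}\}$, up to logarithmic factors. Below it, GD converges from every initialization. Above it, GD has $\exp(n/\mathrm{polylog}(n))$ stable cycles of period $\lfloor1/\varepsilon\rfloor$. Local stability can therefore overestimate the safe step size by a polynomial factor, even with normalized, nearly orthogonal features and no outliers.

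## 1 Introduction

Given features $x_i\in\mathbb R^d$ and labels $y_i=\pm1$, we consider the logistic regression objective
$$
\mathcal L(w)=\frac1n\sum_{i=1}^n\Big[(1-\varepsilon)\,\ell(-y_iw^\top x_i)+\varepsilon\,\ell(y_iw^\top x_i)\Big],\qquad \ell(z)=\ln(1+e^z).\tag{1}
$$
For rational $\varepsilon\in(0,1/2]$, this is the ordinary logistic loss on a non-separable dataset: each feature is repeated, and a fraction $\varepsilon$ of its copies have the opposite label. It is also the objective of label smoothing (Szegedy et al., 2016). GD with a constant step size iterates $w_{t+1}=w_t-\eta\nabla\mathcal L(w_t)$.

Two step sizes frame the problem. If $L$ bounds the Hessian everywhere, then $\eta<2/L$ gives global convergence (Nesterov, 2018). If $\lambda$ is the largest Hessian eigenvalue at the solution, then $\eta<2/\lambda$ gives local convergence. The second can be far larger than the first.

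Meng et al. (2024) discovered that local and global convergence differ. For every $\gamma<2$, they built a dataset on which GD with $\eta=\gamma/\lambda$ has a stable cycle. Their datasets contain very large outliers, and they asked whether normalization removes the cycles. Meng et al. (2025) found counterexamples on the sphere, but with highly skewed features. For the uniform distribution on the sphere, they proved global convergence on the population objective for all $\gamma<2$.

This evidence suggests that cycles are artifacts of adversarial data. Do they occur on a random sample? If they do, what is the largest step size that works from every initialization?

We answer both questions for (1) with high-dimensional uniform features. Up to logarithmic factors, the global threshold is $\gamma_*/\lambda$, where
$$
\gamma_*=\min\Big\{1,\sqrt{\varepsilon d/n}\Big\}.
$$
When $d$ is close to $n$, this step size is about $1/\sqrt{L\lambda}$, the geometric mean of the two classical ones.

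*Table 1: Provable dynamics for $\eta=\gamma/\lambda$. Here $\ll$ hides logarithmic factors.*

| Features | $\gamma\ll\gamma_*$ | $\gamma_*\ll\gamma\le 2-1/n$ |
|---|---|---|
| Orthonormal (known) | Convergence | Convergence |
| Uniform on the sphere | Convergence (Theorem 1) | Many stable cycles (Theorem 2) |

## 2 Background

On separable data, GD minimizes the logistic loss at every constant step size, and large steps accelerate it (Wu et al., 2023, 2024). With an $\ell_2$ penalty, Wu et al. (2025) proved convergence for part of the locally stable range. These arguments rely on a separating direction.

For non-separable data, the global guarantees of Meng et al. (2024, 2025) concern one dimension or a population objective. Chen and Mazumdar (2026) treat finite Gaussian samples with $n\gg d$, and their large-step guarantee is local. We work with a finite sample and prove bounds in both directions.

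Our cycles use the drift-and-kick motion identified by Meng et al. (2024), in which the loss acts like a ReLU and GD resembles a batch perceptron (see also Tyurin, 2025). Here, however, every example kicks, and the kicks trigger one another. Activity sustained by its own fluctuations is familiar from mean-field models of soft solids (Hébraud and Lequeux, 1998). Stable irregular firing is also known in spiking networks (Jahnke et al., 2008).

The convergence proof uses restricted isometries and the dyadic argument of Rademacher and Menshov. The cycle construction adapts the Gaussian conditioning idea of Bolthausen (2014) and Bayati and Montanari (2011).

## 3 A random toy dataset

For $n=1$ and integer $1/\varepsilon$, objective (1) is the toy dataset of Meng et al. (2024). Our problem places $n$ such datasets along random directions.

Let $z_i=-y_iw^\top x_i$ be the logits and $\sigma$ the sigmoid. Let $G_{ij}=y_iy_jx_i^\top x_j$, and write $G=I+W$ and $K=\eta/n$. GD becomes
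$$
z_{t+1}=z_t-KGr_t,\qquad r_t=p_t-\varepsilon\mathbf 1,\qquad p_t=\sigma(z_t).\tag{2}
$$
When $G$ is invertible, the solution $z^*$ has $\sigma(z_i^*)=\varepsilon$ for all $i$, and
$$
\lambda=\frac{\varepsilon(1-\varepsilon)\|G\|}{n},\qquad L=\frac{\|G\|}{4n},\qquad \gamma=K\varepsilon(1-\varepsilon)\|G\|.
$$
Orthonormal features have $W=0$. The coordinates then decouple, and for rational $\varepsilon$ each converges for all $\gamma<2$ (Meng et al., 2025, Theorem 1). Our random features have $\|W\|=o(1)$.

The following heuristic explains why this small perturbation matters. A very negative logit rises by about $K\varepsilon$ per step. If it becomes positive, its own gradient kicks it down by about $K$. An isolated logit rises slowly enough to settle at the solution first.

Each kick, however, moves every other logit by about $K/\sqrt d$. With $\varepsilon n$ kicks per step, the combined displacement is about $K\sqrt{\varepsilon n/d}$. If this is much larger than one, logits jump over the region where they would settle, and produce more kicks. Since $K\approx\gamma/\varepsilon$, the transition should occur at $\gamma\approx\sqrt{\varepsilon d/n}$.

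## 4 Technical setup

Write $\Lambda=\ln n$ and $\alpha=n/d$. Throughout, $C_0\ge12$ is a sufficiently large absolute constant, and $n$ is sufficiently large.

**Assumption 1.**

1. The $x_i$ are independent and uniform on the unit sphere of $\mathbb R^d$.
2. For a fixed unit vector $\theta$, each $y_i$ is a function of $\theta^\top x_i$ and independent noise.
3. $d\ge n\Lambda^{C_0}$ and $n^{-1/4}\le\varepsilon\le1/2$.

The second condition covers random labels, a linear teacher and the logistic model.

GD stays in $w_0+\mathrm{span}\{x_i\}$. On this space the minimizer is unique and the logits determine $w$. A cycle is *stable* if the Jacobian of one full period, restricted to the span, has spectral radius less than one.

The symbols $C$, $\lesssim$ and $O(\cdot)$ stand for or hide absolute constants. The letter $Q$ denotes a power of $\Lambda$ whose exponent is absolute and independent of $C_0$. It may change from line to line.

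## 5 Convergence below the threshold

**Theorem 1.** *Under Assumption 1, the following holds with probability at least $1-1/n$. For every $0<\gamma\le\Lambda^{-6}\gamma_*$ and every initialization, GD with $\eta=\gamma/\lambda$ converges to a minimizer of (1).*

The permitted step size can exceed $2/L$ by a polynomial factor in $n$. The initialization may depend on the data, so we cannot treat the interactions as independent noise.

*Proof sketch.* Every trajectory is bounded, so the total activity $\sum_ip_{t,i}$ has time average $\varepsilon n$. There are thus times of low activity, at which a restricted isometry bound shows that few new kicks can occur.

Summing this bound over steps is too wasteful. Instead we use blocks of $1/(K\varepsilon)$ steps. The small residuals vary slowly, so they cannot trigger a fresh set of examples at every step, and a dyadic decomposition in time makes this precise. The energy injected by kicks is then a small fraction of the energy dissipated. This shows first that activity stays low forever, and then that the residual vanishes. The full proof is in Appendix A. ∎

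## 6 Cycles above the threshold

**Theorem 2.** *Under Assumption 1, the following holds with probability at least $1-1/n$. For every*
$$
\Lambda^{C_0}\gamma_*\le\gamma\le2-1/n,
$$
*GD with $\eta=\gamma/\lambda$ has at least $\exp(n/\Lambda^{44})$ distinct stable cycles of period $m=\lfloor1/\varepsilon\rfloor$. Along each of them, every example $(x_i,y_i)$ is misclassified exactly once per period.*

*Proof sketch.* We assign each example to one of $m$ time slots, at which it kicks. The schedule is consistent if the resulting kicks make each logit largest at its own slot, with a gap. Brouwer's theorem turns such a schedule into a stable cycle.

We fill the slots in order, choosing examples that the preceding kicks have pushed upward. Two difficulties remain. First, every example needs a slot. We leave few unassigned, and insert them into earlier slots that suit them.

Second, the earliest examples must be triggered by the last ones, which are chosen later. Here we use the symmetry of $G$. The last group is large and consists of examples that the earliest groups push upward, so it pushes those groups upward in return. The full proof is in Appendix B. ∎

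**Corollary 1.** *Let $\gamma_{\rm glob}$ be the supremum of all $\bar\gamma\le2$ such that GD converges from every initialization for every $\gamma<\bar\gamma$. Under Assumption 1, with probability at least $1-2/n$,*
$$
\Lambda^{-6}\gamma_*\le\gamma_{\rm glob}\le2\Lambda^{C_0}\gamma_*.
$$

*Proof.* The lower bound is Theorem 1. The upper bound follows from Theorem 2 if $\Lambda^{C_0}\gamma_*\le1$, and is trivial otherwise. ∎

**Remark 1.** The Hessian at the solution has condition number $1+o(1)$ on the span of the data. The proof also shows that the sharpness is below $2/\eta$ at every point of our cycles. Monitoring sharpness, as in studies of the Edge of Stability (Cohen et al., 2021), would therefore not reveal this failure.

## 7 Discussion

Cycles below the local stability threshold need neither outliers nor skewed features. In our model they occur on almost every sample, and their onset is governed by the combined effect of many small correlations.

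The result has limitations. The two bounds differ by a large power of $\ln n$, so they identify a scaling law and not a numerical step size. We prove that the cycles attract open sets, but not that they attract $w_0=0$. We also use the same conflicting weight $\varepsilon$ on every feature. The threshold for features with a single noisy label each, with $n$ proportional to $d$, is not addressed here.

## Appendix A. Proofs below the threshold

Notation introduced in each appendix is local to it.

### A.1 Notation

Let $\omega=C\sqrt{\alpha\Lambda}$ be as in Lemma 1 below, and work on the event of that lemma. Everything else in this appendix is deterministic. If $K<7$, then $\eta L<2$ and convergence is classical, so assume $K\ge7$. Set
$$
\nu=\varepsilon n,\qquad \kappa=4K\omega\sqrt{\Lambda\varepsilon},\qquad b=\lceil1/(K\varepsilon)\rceil,\qquad\vartheta=\Lambda^{-4}.
$$
Since $K\le2\gamma/\varepsilon$, the hypotheses of Theorem 1 give $1\le K\varepsilon b\le2$ and
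$$
\max\{\Lambda\omega,\kappa,K\varepsilon\}\le\vartheta,\qquad \kappa^2b/K\le\vartheta^2,\qquad\varepsilon\kappa^2b^2\le\vartheta^2,\qquad b\le1/\varepsilon.\tag{3}
$$

Split the residual as $r=u+h$ by defining, coordinatewise,
$$
q=\min\{p,\,3/(4K)\},\qquad u=q-\varepsilon,\qquad h=p-q.
$$
Note that $|u_i|\le|r_i|$ and $0\le h_i\le1$. Update (2) reads $z_{t+1}=z_t-Kr_t+\xi_t$, where
$$
\xi=-KWr=v+\zeta,\qquad v=-KWu,\qquad\zeta=-KWh.
$$

Example $i$ is *hot* at time $t$ if $h_{t,i}>0$, *saturated* if $z_{t,i}>K/8$, and *triggered* if $\xi_{t,i}>1/4$. Let $H_t\supseteq U_t$ be the hot and saturated sets. Define
$$
M_t=\sum_ip_{t,i},\qquad \chi_t=\sum_i\frac{r_{t,i}^2}{p_{t,i}+\varepsilon}\le M_t+\nu,\qquad B_t=|H_t|+\frac{|U_t|}{\varepsilon}.
$$
Time $t$ is *quiet* if $M_t\le\Lambda\nu$. Viewing $u$ as a function of a scalar logit, let $\phi$ be its antiderivative with minimum zero, and put $\Phi_t=\sum_i\phi(z_{t,i})$.

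For a block of times $\mathcal I=\{t_0,\dots,t_0+T-1\}$, define
$$
E=K\sum_{t\in\mathcal I}\|u_t\|^2,\qquad N=\sum_{t\in\mathcal I}h_t,\qquad\bar\chi=\frac1T\sum_{t\in\mathcal I}\chi_t,\qquad X=E+\bar\chi+B_{t_0}.
$$

### A.2 Proof of Theorem 1

**Step 1: all late times are quiet.** The trajectory is bounded by Lemma 3, so $\sum_{s<t}r_s=(KG)^{-1}(z_0-z_t)$ is bounded. Hence $\sum_{s\le t}(M_s-2\nu)\to-\infty$. Choose a late time $t_*$ at which this sum attains a new minimum. Every average of $M$ over an interval ending at $t_*$ is then at most $2\nu$. In particular $t_*$ is quiet, and $M_{t_*+1}\le5\nu$ by Lemma 2(b).

Suppose $t>t_*$ and the times $t_*,\dots,t-1$ are quiet. Since $\|r_s\|_1\le M_s+\nu$, Lemma 3 gives
$$
|U_{t-1}|+|U_t|\lesssim\Lambda^3\omega^2\nu^2/n\le\Lambda\vartheta^2\varepsilon\nu.
$$
Lemma 2(a,b) gives
$$
|H_t|\le|U_{t-1}|+16\kappa^2\chi_{t-1}.\tag{4}
$$
Together these imply $B_t\le\nu$.

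Let $C_1$ be the constant in Lemma 4(iii). Fix a constant $A\ge5$ with $3+\sqrt{2C_1(A+1)}\le A$. Suppose $t_0>t_*$, the times $t_*,\dots,t_0$ are quiet, and $M_{t_0}\le A\nu$. This holds for $t_0=t_*+1$.

Applying Lemma 4(iii) successively with $T=1,\dots,b$ shows that all times up to $t_0+b$ are quiet. Some $t\in(t_0,t_0+b)$ has $\|u_t\|^2\le E/(K(b-1))\le2\varepsilon E$. At that time,
$$
M_t\le\nu+\sqrt n\|u_t\|+|H_t|\le\big(3+\sqrt{2C_1(A+1)}\big)\nu\le A\nu.
$$
We can therefore restart from $t$. By induction, every $t>t_*$ is quiet and has $B_t\le\nu$.

**Step 2: the residual vanishes.** Let $\langle\cdot\rangle$ be a Banach limit, that is, a positive, normalized, shift-invariant linear functional on bounded sequences. Apply it to the blocks of length $b$, indexed by their starting time.

At quiet times, Cauchy–Schwarz gives $\|r_t\|_1^2\le2\Lambda\nu\chi_t$. Lemma 3 and Jensen's inequality then give $\langle|U|\rangle\lesssim\vartheta^2\varepsilon\langle\chi\rangle$. With (4), this yields $\langle B\rangle\lesssim\vartheta^2\langle X\rangle$.

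The increments of $\Phi$ average to zero, so Lemma 4(i,ii) gives
$$
\langle E\rangle+\langle\|N\|_1\rangle\lesssim\Lambda^{-3}\langle X\rangle.
$$
Finally, $\chi_t\le2\|u_t\|^2/\varepsilon+2\|h_t\|_1$, so $\langle\bar\chi\rangle=\langle\chi\rangle\le2\langle E\rangle+2\langle\|N\|_1\rangle$.

We obtain $\langle X\rangle\lesssim\Lambda^{-3}\langle X\rangle$, which forces $\langle X\rangle=0$. Thus $\liminf_t\chi_t=0$, and a subsequence of $z_t$ tends to $z^*$. Since $\gamma<2$, the point $z^*$ is locally attracting, and the whole trajectory converges. ∎

### A.3 Supporting lemmas

**Lemma 1 (Sparse interactions are weak).** *With probability at least $1-n^{-2}$, for $\omega=C\sqrt{\alpha\Lambda}$ and all $f,g\in\mathbb R^n$,*
$$
|g^\top Wf|\le\frac{\omega}{2\sqrt n}\big(\|g\|_1\|f\|+\|g\|\|f\|_1\big).\tag{5}
$$
*In particular $\|W\|\le\omega$. If $a,a'\in[0,2]^n$ each have sum at most $8\Lambda\nu$, then, with $0/0=0$,*
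$$
\sum_ia_i(KWf)_i^2\le\kappa^2\sum_if_i^2/a_i'.\tag{6}
$$

*Proof.* We use the restricted isometry theorem for independent spherical columns (Vershynin, 2012, Theorem 5.65). It states that if $\delta\in(0,1)$ and $d\ge C\delta^{-2}k\ln(en/k)$, then all $k\times k$ principal submatrices of $W$ have norm at most $\delta$, except with probability $2e^{-\delta^2d/C}$. The labels do not affect these norms. Take $\delta=C\sqrt{k\Lambda/d}$ and a union bound over $k\le n$.

Sort the entries of a unit vector $f$ by magnitude, and cut them into blocks of size $s=\lceil\|f\|_1^2\rceil$. The Euclidean norms of the blocks sum to at most $1+\|f\|_1/\sqrt s\le2$. Do the same for $g$, and apply the submatrix bound to each pair of blocks. This proves (5).

For a unit vector $g$, the vector $(\sqrt{a_i}g_i)_i$ has Euclidean norm at most $\sqrt2$ and $\ell_1$ norm at most $\sqrt{8\Lambda\nu}$. Hence (5) gives $K\|\mathrm{diag}(a)^{1/2}W\mathrm{diag}(a')^{1/2}\|\le\kappa$, which is (6). ∎

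Taking $a'=p_t+\varepsilon$ in (6), we get
$$
\|(\xi_t)_S\|^2\le\kappa^2\chi_t,\qquad\|(v_t)_S\|^2\le\kappa^2\chi_t\qquad\text{if $t$ is quiet and }|S|\le8\Lambda\nu.\tag{7}
$$

**Lemma 2 (One step).**

*(a) An example that is neither saturated nor triggered at time $t$ is not hot at time $t+1$.*

*(b) At a quiet time $t$, at most $16\kappa^2\chi_t\le\nu$ examples are triggered, and $M_{t+1}\le2M_t+\nu$.*

*(c) If $t$ is quiet and $|H_t|\le8\Lambda\nu$, then*
$$
\Phi_{t+1}-\Phi_t\le-\tfrac K8\|u_t\|^2+v_t^\top h_t+2\vartheta\|h_t\|_1.
$$

*Proof.* (a) For $z\le0$ and $p=\sigma(z)$, we have $z-Kp\le\ln p-(K-2)p\le-\ln(K-2)-1$. For $0\le z\le K/8$, we have $z-Kp\le-3K/8$. Both bounds are at most $-\ln K-0.66$ when $K\ge7$. Adding $K\varepsilon+1/4$ leaves the next logit below $\ln(3/(4K))$.

(b) By (7), any set of at most $8\Lambda\nu$ triggered examples has size at most $16\kappa^2\chi_t<\nu$. The full triggered set therefore obeys the same bound. Every other logit rises by at most $K\varepsilon+1/4$, so its $p_i$ at most doubles.

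(c) Let $\bar q=\max\{q_t,q_{t+1}\}$, and note that $\phi''\le q$ almost everywhere. If $h_i=0$, the step is $-Ku_i+\xi_i$. Taylor's formula bounds the change in $\phi$ by
$$
-Ku_i^2+u_i\xi_i+\bar q_i(K^2u_i^2+\xi_i^2)\le-\tfrac K4u_i^2+u_i\xi_i+\bar q_i\xi_i^2.
$$
If $h_i>0$, then $\bar q_i=3/(4K)$ bounds $\phi''$ everywhere, so the same estimate holds for this part of the step. The remaining move $-Kh_i$ adds at most $K\varepsilon h_i$, because $\phi'\ge-\varepsilon$.

Now sum over $i$. Symmetry of $W$ gives $u^\top\xi\le K\omega\|u\|^2+v^\top h$. Part (b) gives $\sum_i\bar q_i\le4\Lambda\nu$, so (6) yields $\sum_i\bar q_i\xi_i^2\le2K\omega^2\|u\|^2+2\kappa^2\|h\|^2$. The claim follows from (3). ∎

**Lemma 3 (Few examples are saturated).** *Every trajectory is bounded. For all sufficiently large $t$,*
$$
|U_t|\lesssim\frac{\omega^2}{n}\sum_{T}\Big(\frac1T\sum_{s=t-T}^{t-1}\|r_s\|_1\Big)^2,
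$$
*where $T$ ranges over the $O(\Lambda)$ powers of two up to $n^6$.*

*Proof.* Let $e=z-z^*$. One step changes $e^\top G^{-1}e$ by at most $-2Ke^\top r+2K^2n$. Each $e_ir_i$ is nonnegative, and is at least $\varepsilon|e_i|/4$ if $|e_i|\ge1$. The quadratic form therefore drops by at least $2K^2n$ whenever $\|e\|_\infty\ge8Kn/\varepsilon$. Since $K\le1/\varepsilon\le n$, eventually $\|e_t\|\le n^4$.

While $z_i>0$, the coordinate $(G^{-1}e)_i$ drops by at least $3$ per step. So at late times no logit stays positive for $n^5$ steps.

Let $c_s$ keep the entries of $\xi_s$ exceeding $K/20$, and set the others to zero. Then $\|c_s\|^2=-Kc_s^\top Wr_s$ and $\|c_s\|_1\le20\|c_s\|^2/K$. Using (5) and $\|r_s\|\le\sqrt n$, we obtain
$$
\|c_s\|\le K\omega\|r_s\|_1/\sqrt n.
$$

Let $i\in U_t$, and let $t-T_0$ be the last earlier time at which its logit was nonpositive. At each later step $p_i>1/2$, so
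$$
\sum_{s=t-T_0}^{t-1}\xi_{s,i}\ge\frac K8-K\varepsilon+(T_0-1)\Big(\frac K2-K\varepsilon\Big)\ge\frac{KT_0}{10}.
$$
For the power of two $T\in[T_0,2T_0)$, it follows that $\sum_{s=t-T}^{t-1}c_{s,i}\ge KT/40$. At most $(40/KT)^2\big(\sum_{s=t-T}^{t-1}\|c_s\|\big)^2$ examples satisfy this. Sum over $T$. ∎

**Lemma 4 (One block).** *Suppose $1\le T\le b$, all times in $\mathcal I$ are quiet, and $B_{t_0}\le\nu$. Then:*

*(i) $\|N\|_1\le B_{t_0}+C\Lambda^{-3}X$.*

*(ii) $\Phi_{t_0+T}-\Phi_{t_0}\le-E/8+C\Lambda^{-3}X$.*

*(iii) $E+M_{t_0+T}\le C_1(M_{t_0}+\nu)$ for an absolute constant $C_1$, and $|H_t|\le2\nu$ on $\mathcal I$.*

*Proof.* Write $B,H,U$ for their values at $t_0$. Let $S'$ be the set of examples triggered during $\mathcal I$, and let $S=H\cup S'$. By Lemma 2(a), examples outside $S$ are not hot at any time from $t_0$ to $t_0+T$.

We also prove $|S'|\le\nu$, by induction on $T$. The induction hypothesis and Lemma 2(b) give $|S|\le3\nu$, so (6) and (7) apply to $S$. Put
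$$
Y=X+\|N\|_1+\kappa^2\|N\|^2,\qquad V^2=\sum_{i\in S}\max_{t\in\mathcal I}v_{t,i}^2.
$$

*The number of triggered examples.* For an interval $J\subseteq\mathcal I$, let $N_J=\sum_{t\in J}h_t$, and let $\bar v_J$ be the mean of $v_t$ over $J$. For $s<t$ in $J$, put $\delta=q_t-q_s=u_t-u_s$ and
$$
\mathcal H^2=\sum_i\frac{\delta_i^2}{q_{s,i}+q_{t,i}}.
$$
Since $\ln q$ is a nondecreasing, 1-Lipschitz function of $z$, we have $\mathcal H^2\le\delta^\top(z_t-z_s)$. Substitute
$$
z_t-z_s=-KG\sum_{s\le t'<t}u_{t'}-K(I+W)N_{[s,t)},
$$
and use $\|\delta\|_\infty\le1/K$ and (6). This gives
$$
\mathcal H^2\le2K(\|u_s\|+\|u_t\|)\sum_{t'\in J}\|u_{t'}\|+\|N_J\|_1+\kappa\mathcal H\|N_J\|.
$$
By (6) again, $\|(v_t-v_s)_S\|\le\kappa\mathcal H$.

Halve $\mathcal I$ recursively down to single times. There are $O(\Lambda)$ levels, and each child $J'$ of an interval $J$ has $|J'|\ge|J|/3$. Averaging the preceding bounds over $s\in J'$ and $t\in J$ gives
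$$
\|(\bar v_{J'}-\bar v_J)_S\|^2\lesssim\kappa^2\Big(K\sum_{t\in J}\|u_t\|^2+\|N_J\|_1+\kappa^2\|N_J\|^2\Big).
$$
Because $h\ge0$, the right sides sum to $O(\kappa^2Y)$ over one level. Also $\|(\bar v_{\mathcal I})_S\|^2\le\kappa^2\bar\chi$ by (7). Each $v_t$ equals $\bar v_{\mathcal I}$ plus at most one difference per level, so Cauchy–Schwarz gives $V^2\lesssim\kappa^2\Lambda^2Y$.

A triggered example has $v_{t,i}>1/8$ or $\zeta_{t,i}>1/8$. By (6), $\|(\zeta_t)_S\|^2\le\kappa^2\|h_t\|_1$. Hence
$$
|S'|\lesssim V^2+\kappa^2\|N\|_1\lesssim\kappa^2\Lambda^2Y.\tag{8}
$$

*The size of the kicks.* Let $\Xi_i=K^{-1}\sum_{t\in\mathcal I}|\xi_{t,i}|$. By (7), $\|\Xi_S\|\le(b\kappa/K)\sqrt{\bar\chi}$.

For $i\in U$ we have $N_i\le b$, and for $i\in H\setminus(U\cup S')$ we have $N_i\le1$. For $i\in S'\setminus U$, sum the update up to the last hot time in $\mathcal I$, if there is one. The logit starts at or below $K/8$ and ends above $-K$, so $N_i\le3+\Xi_i$. With (3) and (8), we obtain
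$$
\|N\|_1\le B+3|S'|+\sqrt{|S'|}\,\|\Xi_S\|\le B+C\vartheta^2\Lambda^2Y,
$$
$$
\kappa^2\|N\|^2\lesssim\kappa^2\big(|H|+b^2|U|+|S'|+\|\Xi_S\|^2\big)\lesssim\vartheta^2Y.
$$
These bounds imply $Y\lesssim X$, and then (i). They also give $\sum_tv_t^\top h_t\le V\|N\|\lesssim\Lambda\vartheta X$. Summing Lemma 2(c) proves (ii).

*The activity at the end of the block.* Let $\psi(z)=\int_{-\infty}^zq$, which equals $\phi(z)+\varepsilon z$ up to a constant. This function is increasing and $1/K$-Lipschitz. It satisfies $\psi\ge q$, and $\psi(z)\le2\sigma(z)$ for $z\le K/8$.

The change in $\sum_i\psi(z_i)$ over the block is the change in $\Phi$ plus
$$
\varepsilon\mathbf 1^\top(z_{t_0+T}-z_{t_0})\le2K\varepsilon\sqrt n\sum_t\|u_t\|+\varepsilon K\omega\sqrt n\|N\|\le3\sqrt{\nu E}+\kappa\|N\|\sqrt\nu.
$$
The examples in $U$ lower this sum by at most
$$
\sum_{i\in U}(b+\Xi_i)\le B+\sqrt{\varepsilon B}\,\|\Xi_S\|\le B+\vartheta X.
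$$
Combining these bounds with (ii) gives
$$
\frac E8+\sum_{i\notin U}q_{t_0+T,i}\le2M_{t_0}+3\sqrt{\nu E}+C\nu+C\Lambda^{-3}X.
$$
Since $X\le E+3\Lambda\nu$, the left side is $O(M_{t_0}+\nu)$. So is $M_{t_0+T}\le|S|+\sum_{i\notin S}q_{t_0+T,i}$.

Finally, $Y\lesssim X\lesssim\Lambda\nu$, so (8) gives $|S'|\le\nu$. This closes the induction and shows $|S|\le2\nu$, proving (iii). ∎

## Appendix B. Proofs above the threshold

If the range of $\gamma$ in Theorem 2 is nonempty, then $\gamma_*=\sqrt{\varepsilon/\alpha}$ and $\varepsilon\le\alpha$. We may therefore assume $\Lambda^{C_0}/2\le m\le n^{1/4}$. By Lemma 1, we may also assume that $G$ is invertible and $\|G\|\le2$.

### B.1 Notation

The *slots* are $0,\dots,m-1$, taken modulo $m$. For $1\le k<m$, let $J(t,k)=\{t-k,\dots,t-1\}$. A *schedule* assigns a slot $\hat\tau_i$ to every example. Its *gap* is the minimum, over $i$ and $1\le k<m$, of
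$$
\Gamma_{i,k}=\frac km(G\mathbf 1)_i-\sum_{j:\,\hat\tau_j\in J(\hat\tau_i,k)}G_{ij}.
$$
If every example kicks at its slot, $\Gamma_{i,k}$ is proportional to the rise of logit $i$ over the $k$ steps before its own kick.

An *assignment rule* takes a standard Gaussian vector $\xi\in\mathbb R^m$ and an independent random seed $\omega$. It returns $\tau$ and $\hat\tau$, each a slot or $\infty$. We require that the event $\{\tau=t\}$ depends only on $\omega,\xi_0,\dots,\xi_{t-1}$, and that $\hat\tau=\tau$ whenever $\tau<\infty$. When $\tau=\infty$, we call $\hat\tau$ the *fallback* slot. Define
$$
\pi_t=\mathbb P(\tau=t),\quad a_t=\sqrt{\pi_t},\quad\hat\pi_t=\mathbb P(\tau=\infty,\hat\tau=t),\quad b_{J,s}=\mathbb E[\xi_s1\{\hat\tau\in J\}].
$$
We write $\pi(J)$ and $\hat\pi(J)$ for sums over $J$. Given a memory length $D$, slot $t$ is *ready* if
$$
\sum_{s\in J(t,k)}a_s\xi_s\ge\Lambda^{-1}\sqrt{\pi(J(t,k))}\qquad\text{for all }1\le k\le\min\{t,D\}.\tag{9}
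$$

### B.2 Proof of Theorem 2

**Step 1: reduction to Gaussian vectors.** By Assumption 1, we can write
$$
y_ix_i=s_i\theta+\sqrt{1-s_i^2}\,Z_i/\|Z_i\|,
$$
where the $Z_i$ are independent standard Gaussians in $\theta^\perp$, independent of the $s_i$. From now on we write $d$ for $d-1$, which changes only constants. Standard tail bounds give, with probability $1-O(n^{-3})$,
$$
|G_{ij}-Z_i^\top Z_j/d|\lesssim\Lambda/d\quad(i\ne j),\qquad(G\mathbf 1)_i\ge1/2.\tag{10}
$$
Indeed, $|s_i|$, $|\|Z_i\|^2/d-1|$ and $|Z_i^\top Z_j|/d$ are all $O(\sqrt{\Lambda/d})$, and $\sum_{j\ne i}Z_i^\top Z_j/d=O(\sqrt{\alpha\Lambda})$.

**Step 2: a schedule with a gap.** Realize the rule of Lemma 6 by the coupling of Lemma 7. With probability $1-O(n^{-3})$, every $\hat\tau_i$ is finite, and $|\sum_{s\in J}a_s\xi_{i,s}|\lesssim\sqrt\Lambda$ for all $i$ and all cyclic intervals $J$.

Fix $i$ and $k$. Put $t=\hat\tau_i$ and $J=J(t,k)$. There are $O(n\pi(J))$ examples with slots in $J$. Replacing $G_{ij}$ by $Z_i^\top Z_j/d$ therefore changes $\Gamma_{i,k}/\sqrt\alpha$ by $O(\sqrt\alpha\Lambda\pi(J))$.

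We have $\hat\pi(J)\lesssim\Lambda^{-8}\pi(J)$, $\pi(J)\ge1/(Qm)$ and $m\le n^{1/4}$. Hence this error and those in (12) total at most $\sqrt{\pi(J)}/(2\Lambda)$. Thus
$$
\frac{\Gamma_{i,k}}{\sqrt\alpha}\ge\frac{k}{2m\sqrt\alpha}+\sum_{s\in J}a_s\xi_{i,s}+1\{\tau_i<\infty\}\frac{b_{J,t}}{a_t}-\frac{\sqrt{\pi(J)}}{2\Lambda}.
$$
By Lemma 6(iii), the first and third terms sum to at least $k/(4m\sqrt\alpha)$ when $C_0$ is large. There are three cases.

- If $k\le\min\{t,D\}$, readiness makes the right side at least $\sqrt{\pi(J)}/(2\Lambda)$.
- If $t<k\le D$, then $\tau_i<\infty$ and the third term is at least $\Lambda/2$. The right side is at least $1$.
- If $k>D$, then $k/(4m\sqrt\alpha)\ge1/(Q\sqrt\alpha)\ge\Lambda$. The right side is again at least $1$.

The gap is therefore at least $g=\sqrt{\alpha\varepsilon}/Q$. For every $\gamma$ in the stated range, $K\ge\gamma/(2\varepsilon)$, so $Kg\ge\Lambda^{C_0}/(2Q)\ge8\Lambda$. Lemma 5 gives a stable cycle.

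**Step 3: counting.** Let $\mathcal S$ be the set of schedules with gap at least $g$ that place at least $n\Lambda^{-44}/2$ examples in the interval $J_0$ of Lemma 6(iv). This set depends only on the data. Our schedule belongs to it with probability $1-O(n^{-3})$. By Markov's inequality, the conditional probability given the data is at least $1/2$, except on an event of probability $O(n^{-3})$.

The seeds are independent of the data. By Lemma 6(iv), any given member of $\mathcal S$ is produced with conditional probability at most $(\Lambda^{-10})^{n\Lambda^{-44}/2}$. Hence $|\mathcal S|\ge m\exp(n\Lambda^{-44})$. A cycle from Lemma 5 determines its schedule up to $m$ time shifts, which completes the proof. ∎

### B.3 Supporting lemmas

**Lemma 5 (From schedules to cycles).** *Suppose a schedule has gap at least $g$, with $Kg\ge8\Lambda$ and $\gamma\le2-1/n$. Then GD has a stable cycle of period $m$ on which $z_{t,i}>0$ exactly when $t\equiv\hat\tau_i$.*

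*Proof.* Let $\mu=m\varepsilon\in(1-\varepsilon,1]$ and $\beta=1/(2Kn)$. Let $\mathcal P$ be the compact convex set of nonnegative arrays $(p_{t,i})$ with
$$
\sum_tp_{t,i}=\mu,\qquad\sum_{t\ne\hat\tau_i}p_{t,i}\le\beta\qquad\text{for all }i.
$$
For $p\in\mathcal P$, the path $f_t=-KG\sum_{s<t}(p_s-\varepsilon\mathbf 1)$ is $m$-periodic. If all mass sits on the scheduled slots, then $f_{\hat\tau_i,i}-f_{\hat\tau_i-k,i}=\mu K\Gamma_{i,k}$. In general the error is at most $Kn\beta\le1$. Hence
$$
f_{\hat\tau_i,i}-f_{t,i}\ge\Delta:=4\Lambda-1\qquad(t\ne\hat\tau_i).
$$

For each $i$, there is a unique $c_i$ with $\sum_t\sigma(c_i+f_{t,i})=\mu$. Define $\tilde p_{t,i}=\sigma(c_i+f_{t,i})$, which is continuous in $p$.

Let $z=c_i+f_{\hat\tau_i,i}$ and $x=\sum_{t\ne\hat\tau_i}\tilde p_{t,i}$. Then $x\le me^{z-\Delta}$, and also $x=\mu-\sigma(z)\le e^{-z}$. Thus $x^2\le me^{-\Delta}\le\beta^2$, using $K\le4n^{1/4}$. So $\tilde p\in\mathcal P$, and Brouwer's theorem gives a fixed point. At the fixed point, $z_t=c+f_t$ solves (2) and has the stated signs. In particular its minimal period is $m$.

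On this orbit, $\min\{p_{t,i},1-p_{t,i}\}<\varepsilon+\beta$, so $\sigma'(z_{t,i})<\varepsilon(1-\varepsilon)+\beta$. On the span of the data, the eigenvalues of $\eta\nabla^2\mathcal L$ are therefore positive and less than $\gamma+K\|G\|\beta\le2$. Every Jacobian $I-\eta\nabla^2\mathcal L$ along the orbit has norm less than one, and so does their product. ∎

**Lemma 6 (The assignment rule).** *There are an integer $D\ge m/Q$ and an assignment rule with the following properties.*

*(i) $\pi_t\ge1/(Qm)$ and $\hat\pi_t\lesssim\Lambda^{-8}\pi_t$ for all $t$. Also $\hat\pi_t=0$ for $t<D$, and $\mathbb P(\hat\tau=\infty)\le n^{-4}$.*

*(ii) If $\hat\tau$ is finite, it is ready.*

*(iii) $b_{J(t,k),t}\ge-Qa_tk/m$ for all $t,k$. If $t<k\le D$, then $b_{J(t,k),t}\ge\Lambda a_t/2$.*

*(iv) For an initial interval $J_0$, the event $\{\hat\tau\in J_0\}$ has probability $\Lambda^{-44}$. It is contained in an event of probability $\Lambda^{-10}$ determined by the seed.*

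*Proof.* We prescribe the $\pi_t$, and then build a rule that has these probabilities.

*Step 1: slot probabilities.* Call the last $F=\lceil\Lambda\rceil$ slots the *ramp*. Divide the others into consecutive *segments* $J_0,\dots,J_R$ of length $D$ or $D+1$, where $R=\lceil30\Lambda^4\ln\Lambda\rceil$. Then $D\ge m/Q\ge\Lambda^3$.

Let $\rho=(1-(F+2)\Lambda^{-10})/2$. Take $\pi_t$ constant on each segment, with
$$
\pi(J_0)=\pi(J_1)=\Lambda^{-44},\qquad\pi(J_r)=\rho\Lambda^{-4}(1-\Lambda^{-4})^{\lfloor r/2\rfloor-1}\quad(r\ge2).
$$
On the ramp, set $\pi_t=\min\{2\pi_{t-1},\Lambda^{-21}\}$. The mass $\pi(J_R)$ is of order $\Lambda^{-19}$. Hence $\pi_t\ge1/(Qm)$ everywhere, $\pi_t\le\Lambda^{-21}$ on $J_R$, and $\pi_{m-1}=\Lambda^{-21}$. The total mass is at most one.

*Step 2: the probability of being ready.* For $t\ge1$, put $k_0=\min\{t,D\}$ and $V_k=\pi(J(t,k))$, with $V_0=0$. We claim that
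$$
\mathbb P(t\text{ is ready})\gtrsim a_{t-1}/\sqrt{V_{k_0}}.\tag{11}
$$
Let $A$ be the event that all sums in (9) are nonnegative. It holds if $\xi_{t-1}\ge1$ and the remaining backward partial sums stay above $-a_{t-1}$. Embed these sums in a Brownian motion run for time $V_{k_0}$. The reflection principle gives $\mathbb P(A)\gtrsim a_{t-1}/\sqrt{V_{k_0}}$.

Readiness is the translate of $A$ by the vector $h$ with entries $h_{t-k}=(\sqrt{V_k}-\sqrt{V_{k-1}})/(\Lambda a_{t-k})$. We have
$$
\|h\|^2\le\Lambda^{-2}\sum_k\frac{V_k-V_{k-1}}{V_k}\le\Lambda^{-2}\Big(1+\ln\frac{V_{k_0}}{V_1}\Big)\le\frac1\Lambda.
$$
The translate has probability $\mathbb E[1_Ae^{-h^\top\xi-\|h\|^2/2}]$. This is at least $e^{-4}(\mathbb P(A)-n^{-4})$, since $\mathbb P(h^\top\xi>3)\le n^{-4}$. This proves (11).

For $t$ in a segment, $V_{k_0}\le2D\pi_{t-1}$, so the probability is $\gtrsim D^{-1/2}$. Slot $0$ is always ready. On the ramp, the probability is $\gtrsim a_{t-1}$.

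*Step 3: tests.* Let $\bar c=1/(\Lambda^2\sqrt D)$. A *test* on a segment has weights $c_t\in[0,\bar c]$ and its own uniform random number in $[0,1]$. It passes at the first ready slot at which the total weight of the segment's ready slots so far reaches this number. If there is no such slot, it fails.

If $t<t'$ are ready slots in one segment, then $\sum_{t\le s<t'}\xi_s\ge1/\Lambda$. Except with probability $n^{-10}$, all such sums are $O(\sqrt{D\Lambda})$, so there are at most $1/\bar c$ ready slots. On this event, the conditional probability of passing at a ready slot $t$ is exactly $c_t$.

Thus $c_t=\bar c$ gives passing probability $\gtrsim1/(\Lambda^2D)$ at slot $t$. For any *rate* $x\le\Lambda^{-3}$, we can therefore choose the $c_t$ successively, by continuity, so that the test passes at each slot of $J_r$ with probability exactly $x/|J_r|$. A test on $J_r$ involves only the coordinates of $\xi$ in $J_{r-1}\cup J_r$.

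*Step 4: the rule.* The seed contains all auxiliary random numbers and assigns the example to a pool. There are $F+2$ small pools of probability $\Lambda^{-10}$: one for $J_0$, one for $J_1$, and one for each ramp slot. There are also an even and an odd pool, each of probability $\rho$.

- In the pool of $J_0$ or $J_1$, run a test of rate $\Lambda^{-34}$ on that segment. Let $\tau$ be the passing slot.
- In the even or odd pool, run tests of rate $\Lambda^{-4}$ on all segments $J_r$ with $r\ge2$ of that parity. Let $\tau$ be the first passing slot. These tests are independent.
- In the pool of ramp slot $t$, set $\tau=t$ if $t$ is ready and an independent coin lands heads. For $t=m-1$, also require $\sum_{s\in J_0}\xi_s>0$.

In all other cases, $\tau=\infty$. The ramp coins can be tuned to give $\pi_t$, because the available probability is $\gtrsim\Lambda^{-10}a_{t-1}$, while $\pi_t\le2\Lambda^{-10.5}a_{t-1}$. Hence $\mathbb P(\tau=t)=\pi_t$ for all $t$.

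For the fallback, let $R_1=2\lceil4\Lambda^4\rceil$. Run separate tests of rate $\Lambda^{-3}$ on $J_2,J_4,\dots,J_{R_1}$, and let $\tau'$ be the first passing slot. Set $\hat\tau=\tau'$ when $\tau=\infty$. Then
$$
\mathbb P(\tau'=\infty)\le n^{-4},\qquad\mathbb P(\tau'=t)\le\Lambda^{-3}/D.
$$
If $\tau=\infty$, the example is in a small pool or fails all its tests on segments $r\ge R_1+2$. This event has probability $O(\Lambda^{-9})$ and is independent of $\tau'$. Thus $\hat\pi_t\lesssim\Lambda^{-12}/D$, while $\pi_t\gtrsim\Lambda^{-4}/D$ wherever $\hat\pi_t>0$. This proves (i). Properties (ii) and (iv) hold by construction.

*Step 5: closing the cycle.* Suppose $t<k\le D$, so $t\in J_0$. The window $J(t,k)$ consists of the slots before $t$ and some final slots, including $m-1$. For every $s\ne m-1$ in this window, $\{\hat\tau=s\}$ is independent of $\xi_t$. Readiness of slot $m-1$ does not involve $J_0$. Hence
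$$
b_{J(t,k),t}=\Lambda^{-21}\,\mathbb E\Big[\xi_t\,\Big|\,\sum_{s\in J_0}\xi_s>0\Big]=\frac{\Lambda^{-21}\,\mathbb E|\xi_0|}{\sqrt{|J_0|}}=\Lambda a_t\,\mathbb E|\xi_0|\ge\frac{\Lambda a_t}2.
$$

*Step 6: one coordinate has little influence.* Increase $\xi_t$ by $\Delta>0$, and let $t_1<\dots<t_j$ be the slots that become ready. Some window of $t_j$ containing $t$ violated (9) before the increase. Split it at $t_1,\dots,t_{j-1}$. After the increase, each piece satisfies (9). Since $\sqrt x+\sqrt y\ge\sqrt{x+y}+\frac12\min\{\sqrt x,\sqrt y\}$, we obtain
$$
\frac{j-1}{2\Lambda}\min_sa_s\le a_t\Delta.
$$
If $t$ lies in a segment, this gives $j\le Q(1+\Delta)$. If $t$ lies on the ramp, no slot in a segment changes. In both cases, the test weights of the changed slots total at most $Q(1+\Delta)/\sqrt m$.

Now let $\xi'$ be obtained by resampling $\xi_t$, and put $\Delta=\xi_t-\xi_t'$. For bounded $f$,
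$$
\mathbb E[\xi_tf(\xi)]=\tfrac12\mathbb E[\Delta(f(\xi)-f(\xi'))].
$$
Write $\iota=Q(1+|\Delta|)/\sqrt m$ and $J=J(t,k)$. Two cases of (iii) remain.

First let $k\le\min\{t,D\}$. The event $\{\tau\in J\}$ is independent of $\xi_t$, so
$$
b_{J,t}=\mathbb E\big[\xi_t\,\mathbb P(\tau=\infty\mid\xi)\,\mathbb P(\tau'\in J\mid\xi)\big].
$$
The last factor does not involve $\xi_t$ and has mean at most $k/D$. It vanishes unless $t$ lies in $J_2,\dots,J_{R_1+1}$. For such $t$, resampling does not affect the ramp, and changes $\mathbb P(\tau=\infty\mid\xi)$ by at most $\iota$. Therefore $|b_{J,t}|\le Qk/(D\sqrt m)\le Qa_tk/m$.

Now let $k>D$. It suffices to show $|b_{J,t}|\le Qa_t$. The interval $J$ cuts each segment into at most three pieces. For each test, only the piece in which it passes matters, or its failure. Resampling therefore changes $\mathbb P(\hat\tau\in J\mid\xi)$ by at most
$$
C\iota+\sum_{s\in\text{ramp}}\big|\mathbb P(\tau=s\mid\xi)-\mathbb P(\tau=s\mid\xi')\big|.
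$$
Each ramp probability is nondecreasing in $\xi_t$. The resampling identity thus gives
$$
|b_{J,t}|\le Q/\sqrt m+\sum_{s\in\text{ramp}}b_{\{s\},t}.
$$
If $t\in J_0$, the sum is at most $\Lambda a_t$ by Step 5. Otherwise, only ramp slots $s$ with $t\in J(s,D)$ contribute.

Every window of $s$ contains $s-1$. Raising $\xi_t$ by $\delta$ therefore helps readiness no more than raising $\xi_{s-1}$ by $\delta a_t/a_{s-1}$. Differentiating the two probabilities at $\delta=0$ and using Cauchy–Schwarz gives
$$
b_{\{s\},t}\le\frac{a_t}{a_{s-1}}\,b_{\{s\},s-1}\le\frac{a_t}{a_{s-1}}\sqrt{\pi_s}\le\sqrt2\,a_t.
$$
There are $F\le Q$ ramp slots, which proves (iii). ∎

**Lemma 7 (Realizing the rule on random data).** *There is a coupling of independent standard Gaussians $Z_1,\dots,Z_n\in\mathbb R^d$ with independent copies $(\xi_i,\omega_i)$ of the inputs of the rule, in which the seeds are independent of the $Z_i$. Moreover, with probability $1-O(n^{-3})$, for all $i$ and all cyclic intervals $J$ not containing $\hat\tau_i$,*
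$$
-\frac1{\sqrt{nd}}\sum_{j:\,\hat\tau_j\in J}Z_i^\top Z_j=\sum_{s\in J}a_s\xi_{i,s}+1\{\tau_i<\infty\}\frac{b_{J,\tau_i}}{a_{\tau_i}}+O\Big(\sqrt{\alpha\Lambda\pi(J)}+\sqrt{\Lambda\hat\pi(J)}+\frac{Qm}{\sqrt n}\Big).\tag{12}
$$

*Proof.* Take independent standard Gaussians $Z_1',\dots,Z_n',Y_0,\dots,Y_{m-1}$ in $\mathbb R^d$, and independent seeds. Let $e_0,\dots,e_{m-1}$ be the Gram–Schmidt basis of the $Y_t$. Let $P_t$ project onto the orthogonal complement of $e_0,\dots,e_{t-1}$, so that $P_tY_t=\varrho_te_t$ with $\varrho_t=\|P_tY_t\|$.

Set $\xi_{j,s}=e_s^\top Z_j'$. These are independent standard Gaussians. Apply the rule, and put $S_t=\{j:\tau_j=t\}$ and $n_t=|S_t|$. Define $Z_j=Z_j'$ if $\tau_j=\infty$, and
$$
Z_j=Z_j'-P_t\Big(\frac1{n_t}\sum_{l\in S_t}Z_l'+\frac{Y_t}{\sqrt{n_t}}\Big)\qquad(j\in S_t).\tag{13}
$$

*The law of the data.* Let $Z^{(t)}$ be the array in which (13) is applied only to $S_t,\dots,S_{m-1}$. We show by downward induction that $Z^{(t)}$ is standard Gaussian and independent of the seeds and $Y_0,\dots,Y_{t-1}$. This is clear for $t=m$.

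Assume it for $t+1$. Condition on the seeds, on $Y_0,\dots,Y_{t-1}$, and on the coordinates of $Z^{(t+1)}$ along $e_0,\dots,e_{t-1}$. These coordinates equal the corresponding $\xi_{j,s}$, so $S_t$ is now fixed. The vectors $P_tZ_j^{(t+1)}$ and $P_tY_t$ remain independent standard Gaussians in the range of $P_t$.

Operation (13) replaces their sample mean over $S_t$ by $-P_tY_t/\sqrt{n_t}$, and keeps the deviations from the mean. The new mean has the same law as the old one, and both are independent of the deviations. The conditional law of the array is thus unchanged. This completes the induction, and $Z=Z^{(0)}$.

*The interactions.* Put $B_{J,s}=\sum_j\xi_{j,s}1\{\hat\tau_j\in J,\ \tau_j>s\}$. Its mean is $nb_{J,s}$, because $\xi_s$ is independent of $\{\tau=t\}$ for $t\le s$. Summing (13) gives
$$
\sum_{j:\,\hat\tau_j\in J}Z_j=-\sum_{t\in J}\sqrt{n_t}\,\varrho_te_t+\sum_sB_{J,s}e_s+\mathcal R_J,\tag{14}
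$$
where $\mathcal R_J$ is the sum of $P_mZ_j'$ over the fallback examples with slots in $J$. Let $\bar\xi_{t,s}$ be the mean of $\xi_{j,s}$ over $S_t$. Then
$$
e_s^\top Z_i=\xi_{i,s}-1\{s\ge\tau_i\}\bar\xi_{\tau_i,s}-1\{s=\tau_i\}\frac{\varrho_s}{\sqrt{n_s}}.\tag{15}
$$

For $s\ge t$, the variable $\bar\xi_{t,s}$ is $\mathcal N(0,1/n_t)$ given $S_t$. Binomial, chi-square and sub-Gaussian tail bounds give the following, simultaneously for all indices, with probability $1-O(n^{-3})$:
$$
\Big|\frac{n_t}{n\pi_t}-1\Big|+\Big|\frac{\varrho_t}{\sqrt d}-1\Big|+\max_{s\ge t}|\bar\xi_{t,s}|\le Q\sqrt{\frac mn},\qquad|B_{J,s}-nb_{J,s}|\le Q\sqrt n,\qquad|\xi_{i,s}|\le Q.
$$
Bessel's inequality gives $\sum_sb_{J,s}^2\le\mathbb P(\hat\tau\in J)\le\min\{1,2\pi(J)\}$. In particular $\sum_s|b_{J,s}|\le\sqrt m$. We also have $\sum_sa_s\le\sqrt m$ and $1/a_s\le Q\sqrt m$.

Take the inner product of (14) with $-Z_i/\sqrt{nd}$, and use (15) and $\tau_i\notin J$. The result is
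$$
\sum_{s\in J}a_s\xi_{i,s}+1\{\tau_i<\infty\}\frac{b_{J,\tau_i}}{a_{\tau_i}}-\sqrt\alpha\sum_sb_{J,s}\xi_{i,s}-\frac{Z_i^\top\mathcal R_J}{\sqrt{nd}}+O\Big(\frac{Qm}{\sqrt n}\Big).
$$
For fixed $J$, the third term is centered Gaussian with variance at most $2\alpha\pi(J)$.

For the fourth term, condition on all $Y_t$, all $(\xi_j,\omega_j)$, and $Z_i$. The summands of $\mathcal R_J$ remain independent standard Gaussians in the range of $P_m$, since example $i$ is not among them. With the required probability, their number is $O(n\hat\pi(J)+\Lambda)$ and $\|Z_i\|^2\le2d$. The fourth term is then centered Gaussian with variance $O(\hat\pi(J)+\Lambda/n)$.

A union bound over $i$ and the at most $m^2$ intervals proves (12). ∎
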